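\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\kl}{kl}

\title{The cost of selecting a model without fitting it:\\
lower bounds for trimmed classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The oracle inequality of Agull\'o Antol\'in, del Barrio and Loubes for trimmed
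classification controls the best rule in the selected model rather than a fitted
rule, so the classical minimax lower bounds do not apply to it. We study how far
it can be improved, in the worst case over all distributions and for trimming
levels $\alpha<1/2$. For general models the gain can be unbounded: the choice
between two classes of infinite VC dimension can have any minimax rate $r_n$ such
that $r_n$ is nonincreasing and $\sqrt n\,r_n$ is nondecreasing. For linear
classifiers on subsets of variables, selecting is either free or as hard as
fitting. For \emph{every} collection of $M$ subsets with largest size $k$, the
minimax regret is zero if one subset contains all the others, and is of order
$\min\{1-2\alpha,\sqrt{(k+\ln M)/n}\}$ otherwise. When $(\ln M)/k\to\infty$ we
obtain its exact asymptotic value. Finally, when competing with the best $k$ out
of $p$ variables, $2\le k\le p/2$, permission to keep half of all the variables
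does not improve the rate.
\end{abstract}

\section{Introduction}

In binary classification one has $n$ independent copies of a pair
$(Y,X)\in\{0,1\}\times\RR^p$ with unknown distribution $P$, and a classifier $g$
is judged by its error $R(g)=P(Y\ne g(X))$. A model is a class $\G$ of
classifiers, and its error is $R(\G)=\inf_{g\in\G}R(g)$. General accounts of
classification and model selection can be found in \cite{DGL} and \cite{Massart}.

To limit the influence of observations that are hard to classify, Agull\'o
Antol\'in, del Barrio and Loubes \cite{ADL} discard the least favourable fraction
$\alpha$ of the distribution. This turns $R$ into a trimmed error $R_\alpha$.
Given models $\G_m$ with Vapnik--Chervonenkis (VC) dimensions $V_m$, and weights
with $\sum_m e^{-x_m}\le1$, they choose a level $\hat\alpha\le\alpha_{\max}$ and an
index $\hat m$ by penalization. Their Theorem 3.2 states that, up to an additive
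term of order $n^{-1/2}$,
\begin{equation}\label{eq:ADL}
E R_{\hat\alpha}(\G_{\hat m})\le\min_{\alpha\le\alpha_{\max},\,m}\bigg\{R_\alpha(\G_m)+
\frac1{1-\alpha}\bigg(\sqrt{\frac{\ln n+x_m}{2n}}
+\sqrt{\frac{V_m\ln(n+1)+\ln2}{n}}\bigg)\bigg\}.
\end{equation}
They apply it to linear classifiers that use only some of the variables.

Standard arguments remove the terms $\ln n$ and $\ln(n+1)$, see
\cite[Chapter 8]{Massart}. One might expect the lower bounds of
\cite[Chapter 14]{DGL} to show that nothing more can be gained. They do not,
because the left side of \eqref{eq:ADL} is the error of the \emph{best} classifier
in the selected model. The statistician has to name a good model, but need not
find a good classifier in it. This can be much easier. On a set of $N$ points,
consider the labellings with an even number of ones and those with an odd number.
These two classes are disjoint and have VC dimension $N-1$, yet their errors never
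differ by more than $1/N$.

Most lower bounds in model selection concern fitting. Abramovich and Grinshtein
\cite{AG19} obtain the rate $\sqrt{k\ln(ep/k)/n}$ for fitting a $k$-sparse linear
classifier. In \cite{AG13} they treat Gaussian regression with an arbitrary
collection of admissible subsets, with bounds that match up to a logarithmic
factor for nearly orthogonal designs. Minimal penalties for penalized least
squares are studied in \cite{BM}. Closer to our question, Arlot and Bartlett
\cite{AB} prove a lower bound for choosing between two single classifiers.
Beretta, Harms and Koch \cite{BHK} determine the sample size needed to select $k$
Boolean variables when the label is an arbitrary noiseless function of them, and
it can be far smaller than the size needed to learn the function. Chen et al.\
\cite{CFHPS} prove that testing linear separability in dimension $k$ is as hard as
learning, at the noiseless rate $k/n$. The limits of dimension reduction in
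ultra-high-dimensional regression are studied in \cite{Verzelen}.

In this paper we study the minimax problem that \eqref{eq:ADL} defines. We first
show that, in general, the VC dimension does not govern it: already for two
classes, every regular rate between $n^{-1/2}$ and $1$ occurs. We then solve the
problem for linear classifiers on subsets of variables. The solution holds for
every collection of subsets, every sample size and every $\alpha<1/2$, up to
universal constants, and with the exact constant for large collections. It shows
that the coefficient of $\sqrt{x_m}$ in \eqref{eq:ADL} cannot be lowered, and it
identifies the function that replaces the square root when $x_m$ is comparable to
$n$. The lower bounds apply to all procedures, penalized or not.

Section~\ref{s:frame} defines the regret of a selection rule and gives the upper
bound. Section~\ref{s:main} contains the main results and two examples.
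Section~\ref{s:concl} discusses what remains open. Proofs are in the Appendix.

\section{Model selection with trimming}\label{s:frame}

The trimmed error $R_\alpha(g)$ is the infimum of $Q(Y\neq g(X))$ over the
probabilities $Q\le P/(1-\alpha)$. By \cite[Proposition 2.1]{ADL},
\begin{equation}\label{eq:trim}
R_\alpha(g)=\frac{(R(g)-\alpha)_+}{1-\alpha},\qquad\text{hence}\qquad
R_\alpha(\G):=\inf_{g\in\G}R_\alpha(g)=\frac{(R(\G)-\alpha)_+}{1-\alpha}.
\end{equation}
A model that contains both constant classifiers has zero trimmed error when
$\alpha\ge1/2$, so we assume $0\le\alpha<1/2$ throughout. We write $R_n(g)$ and
$R_n(\G)$ for the empirical errors and make the usual assumption that suprema over
a model are measurable. The letters $c,C$ denote positive universal constants, and
$\asymp$ means equality up to such constants.

\begin{definition}
A \emph{selector} for a finite family of models $(\G_m)$ is an index $\hat m$
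computed from the sample, possibly with independent randomization. Its
\emph{regret against the model $m$} and the \emph{minimax regret} of the family are
\[
\pi_\alpha(m)=\sup_P\big\{ER_\alpha(\G_{\hat m})-R_\alpha(\G_m)\big\},\qquad
\rho_{n,\alpha}=\inf_{\hat m}\max_m\pi_\alpha(m).
\]
\end{definition}

Thus $\pi_\alpha(m)$ is the smallest distribution-free remainder with which the
selector satisfies an oracle inequality. We call $P$ \emph{pure noise} if $Y$ is a
fair coin independent of $X$. Such distributions show that $\pi_\alpha\ge0$.

A data driven trimming level cannot get around a lower bound on $\pi_\alpha$.
Indeed, $R_\alpha$ is nonincreasing in $\alpha$. So if $\hat\alpha\le\alpha_{\max}$
and $ER_{\hat\alpha}(\G_{\hat m})\le R_{\alpha_{\max}}(\G_m)+B_m$ for all $P$, then
$B_m\ge\pi_{\alpha_{\max}}(m)$. Moreover, a fixed level of trimming does not change
the rate.

\begin{proposition}\label{p:trim}
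For every finite family of models,
$(1-2\alpha)\rho_{n,0}\le\rho_{n,\alpha}\le2\rho_{n,0}$.
\end{proposition}

Our exact results involve the following function. Let $\kl(a,b)$ be the
Kullback--Leibler divergence between Bernoulli laws with parameters $a$ and $b$.

\begin{definition}
For $0\le t\le1/2$ and $x\ge0$, set
\[
\kappa(t)=\kl(\tfrac12-t,\tfrac12)=\sum_{j\ge1}\frac{(2t)^{2j}}{2j(2j-1)},\qquad
\psi_\alpha(x)=\max\{t\in[0,\tfrac12-\alpha]:\kappa(t)\le x\},
\]
and write $\psi=\psi_0$.
\end{definition}

The function $1/2-\psi$ is Shannon's distortion-rate function of a fair coin.
Since $\kappa$ is convex and increasing, $\psi_\alpha$ is concave and
nondecreasing. Since $\kappa(t)/t^2$ increases from $2$ to $4\ln2$, we have
$\psi_\alpha(x)\sim\sqrt{x/2}$ as $x\to0$, and
\begin{equation}\label{eq:psi}
\tfrac12\min\{1-2\alpha,\sqrt x\}\le\psi_\alpha(x)\le\sqrt{x/2},\qquad
|\psi_\alpha(x)-\psi_\alpha(y)|\le|\sqrt x-\sqrt y|/\sqrt2 .
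\end{equation}
The next upper bound is classical with $\sqrt{x_m/(2n)}$ in place of
$\psi(x_m/n)$.

\begin{proposition}\label{p:upper}
There is a universal constant $C_0$ with the following property. Consider finitely
many models $\G_m$, each containing both constant classifiers and having VC
dimension $V_m<\infty$. Suppose that $\sum_me^{-x_m}\le1$ and
$\pen(m)\ge\psi(x_m/n)+C_0\sqrt{V_m/n}$. Then a minimizer $\hat m$ of
$R_n(\G_m)+\pen(m)$ satisfies, for all $m$ and $\alpha$,
\[
(1-\alpha)\pi_\alpha(m)\le\min\big\{\tfrac12-\alpha,\ \pen(m)+2/\sqrt n\big\}.
\]
\end{proposition}

\section{Optimal rates for the selection of a model}\label{s:main}

\subsection{Main results}

We begin with two models. For fitting a classifier in a fixed class with at least
two elements, the minimax excess risk either has order $n^{-1/2}$ or does not tend
to zero, according to whether the VC dimension is finite. Selection behaves
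differently.

\begin{theorem}\label{t:any}
Let $r_1=1$, let $r_n$ be nonincreasing and let $\sqrt n\,r_n$ be nondecreasing.
There are two classes of classifiers on $\RR$, both of infinite VC dimension, such
that
\[
c(1-2\alpha)\,r_n\le\rho_{n,\alpha}\le C\,r_n\qquad\text{for all $n$ and $\alpha$.}
\]
No faster nonzero rate exists: for any two classes and any $\alpha$, either
$\rho_{n,\alpha}=0$ for all $n$, or $\inf_n\sqrt n\,\rho_{n,\alpha}>0$.
\end{theorem}

For these classes \eqref{eq:ADL} gives no information, while the true rate can be
$n^{-1/2}$, $n^{-1/3}$ or $1/\ln n$. Lower bounds must therefore use more about the
models than their dimensions.

We turn to the models of \cite{ADL}. For $S\subseteq\{1,\dots,p\}$ let
\[
\G_S=\Big\{x\mapsto I\Big(\sum_{i\in S}a_ix_i+b\ge0\Big):a_i,b\in\RR\Big\},
\]
a class of VC dimension $|S|+1$. A selector now returns a set of variables
$\hat S$, and $\pi_\alpha(S)$ is its regret against $\G_S$. The next two theorems
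account for the two terms of the penalty. The first concerns the dimension.

\begin{theorem}\label{t:dim}
Let $S\ne\emptyset$ and $\theta=\min\{1-2\alpha,\sqrt{|S|/(8n)}\}$.
\begin{enumerate}
\item[(i)] If $S'\neq\emptyset$ and $\hat S$ never contains $S\cup S'$, then
$\max\{\pi_\alpha(S),\pi_\alpha(S')\}\ge2^{-12}\theta$.
\item[(ii)] If $\hat S\supseteq S$ has probability at most $1/2$ under every pure
noise distribution, then $\pi_\alpha(S)\ge2^{-12}\theta$.
\end{enumerate}
Both bounds are witnessed by distributions with $|R(g)-1/2|\le\theta/2$ for all $g$.
\end{theorem}

Shared variables count in full. If two models of size $k$ differ by the exchange of
one variable, choosing between them costs $\sqrt{k/n}$ and not $\sqrt{1/n}$. The
second theorem concerns the number of models. It assumes nothing about how they
overlap.

\begin{theorem}\label{t:many}
Let $1\le k\le K$, and let $\cA$ be any collection of $M\geq1$ sets of size at most
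$k$. Set $\ell=\ln(6(K+\ln M)/k)$. Every selector with $|\hat S|\le K$, whether or
not it takes its values in $\cA$, satisfies
\begin{align*}
(1-\alpha)\max_{S\in\cA}\pi_\alpha(S)
&\ge(1-3e^{-\ell})\,\psi_\alpha\bigg(\frac{(\sqrt{\ln M}-C\sqrt{k\ell})_+^2}{n}\bigg)\\
&\ge\psi_\alpha\Big(\frac{\ln M}n\Big)-(C+1)\sqrt{\frac{k\ell}n}.
\end{align*}
\end{theorem}

Together with Proposition~\ref{p:upper}, these bounds give our main result.

\begin{theorem}\label{t:main}
Let $\cS$ be any collection of $M\ge2$ subsets of $\{1,\dots,p\}$, let
$k=\max_{S\in\cS}|S|$, and let $\rho_{n,\alpha}$ be the minimax regret of
$(\G_S)_{S\in\cS}$. If one member of $\cS$ contains all the others, then
$\rho_{n,\alpha}=0$. Otherwise, for all $n\geq1$ and $0\le\alpha<1/2$,
\begin{equation}\label{eq:order}
\rho_{n,\alpha}\asymp\min\bigg\{1-2\alpha,\ \sqrt{\frac{k+\ln M}n}\bigg\}
\end{equation}
and
\begin{equation}\label{eq:exact}
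\bigg|\frac{(1-\alpha)\rho_{n,\alpha}}{\psi_\alpha((\ln M)/n)}-1\bigg|
\le C\sqrt{\frac k{\ln M}\ln\Big(e+\frac{\ln M}k\Big)} .
\end{equation}
\end{theorem}

Empirical risk minimization over $\bigcup_{S\in\cS}\G_S$ fits a classifier with
excess error at most $C\sqrt{(k+\ln M)/n}$. So, outside the trivial case, naming a
good subset is as hard as fitting a good classifier.

Suppose now that $\alpha$ is fixed and $(\ln M)/k\to\infty$. If $(\ln M)/n\to0$,
then \eqref{eq:exact} gives
\[
\rho_{n,\alpha}\sim\frac1{1-\alpha}\sqrt{\frac{\ln M}{2n}} .
\]
The constant in the first penalty term of \eqref{eq:ADL} is therefore exact along
every such sequence of collections. If $(\ln M)/n\to x>0$, the regret tends to
$\psi_\alpha(x)/(1-\alpha)$, which is strictly less than that term. This limit
reaches the value $(1/2-\alpha)/(1-\alpha)$, which is guaranteed without looking at
the data, exactly when $x\ge\kappa(1/2-\alpha)$. The threshold is the capacity of
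the binary symmetric channel whose crossover probability is the trimming level.

Theorem~\ref{t:many} also applies to selectors that favour some models over others.

\begin{corollary}\label{c:kraft}
Let $\cS$ be a collection of nonempty sets of size at most $K$. For every selector
with $|\hat S|\le K$ and every $\alpha$, there are weights with
$\sum_{S\in\cS}e^{-x_S}\le1$ such that
\[
(1-\alpha)\pi_\alpha(S)\ge\psi_\alpha\Big(\frac{x_S}n\Big)
-C\sqrt{\frac{|S|}n\ln\frac{6(K+x_S)}{|S|}}\qquad\text{for all }S\in\cS .
\]
\end{corollary}

\subsection{Examples}

The example in \cite{ADL} uses the nested sets $S_m=\{1,\dots,m\}$, $m\le p$, and a
penalty of order $\sqrt{(m\ln n+\ln p)/n}$. This is the trivial case of
Theorem~\ref{t:main}: the choice $\hat m=p$, $\hat\alpha=\alpha_{\max}$ satisfies
\eqref{eq:ADL} with no penalty. To exclude that choice, require that the selector
return $\hat m=1$ with probability at least $1/2$ under every pure noise
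distribution. Theorem~\ref{t:dim}(ii) then gives
\[
\pi_\alpha(S_m)\ge c\min\{1-2\alpha,\sqrt{m/n}\}\qquad\text{for every }2\le m\le p.
\]
One selector attains this order for all $m$. Take $x_m=m$, $C_1=1+2C_0$ and
$\pen(m)=4C_1\sqrt{m/n}$ in Proposition~\ref{p:upper}. It meets the requirement
because $\hat m=m\ge2$ implies $1/2-R_n(\G_{S_m})>C_1\sqrt{m/n}$, which under pure
noise has probability at most $e^{-m}$ by Lemma~\ref{l:dev} below.

Our second example is variable screening, in the spirit of \cite{FanLv}. The
selector may keep $K$ variables, and has to compete only with the best $k\le K$.
Set
\[
\rho_{n,\alpha}(k,K)=\inf_{|\hat S|\le K}\ \max_{|S|=k}\pi_\alpha(S).
\]

\begin{theorem}\label{t:screen}
For $1\le k\le K\le p/2$,
\[
\rho_{n,\alpha}(k,K)\asymp
\begin{cases}
\min\big\{1-2\alpha,\sqrt{\ln(p/K)/n}\big\},&k=1,\\[2pt]
\min\big\{1-2\alpha,\sqrt{k\ln(p/k)/n}\big\},&k\ge2.
\end{cases}
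\]
\end{theorem}

For $k=1$, keeping half of the variables removes the dependence on $p$. For $k\ge2$
it gains at most a constant factor.

\section{Conclusions and perspectives}\label{s:concl}

For particular families of models, \eqref{eq:ADL} can be improved by an unbounded
factor. For linear classifiers on subsets of variables, its penalty can be lowered
to
\[
\frac1{1-\alpha}\Big(\psi_\alpha(x_m/n)+C\sqrt{V_m/n}\Big).
\]
With uniform weights this is minimax optimal in order for every collection without
a largest member. It is asymptotically exact when $(\ln M)/k\to\infty$.

We have not determined the best constant in the dimension term. Our lower bounds
also choose the distribution of $X$, and Theorem~\ref{t:dim} uses nearly collinear
variables. Under a fixed design, such as independent Gaussian variables, some
collections may be easier to select from than to fit. Finally, we do not know
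whether the monotonicity of $\sqrt n\,r_n$ in Theorem~\ref{t:any} is necessary up
to constants.

\section{Appendix}

\subsection{Technical lemmas}

Write $\bar Y=2Y-1$ and $\bar g=2g-1$. In the lower bounds, $X$ is a function of a
random variable $Z$ with a fixed distribution, and we allow the selector to observe
$Z$. For $f$ with values in $[-1,1]$, let $P_f$ be the law of $(Y,Z)$ with
$E(\bar Y\mid Z)=f(Z)$. Under $P_f$,
\begin{equation}\label{eq:corr}
R(g)=\tfrac12-\tfrac12E\big[f(Z)\bar g(X)\big].
\end{equation}
If $|f|\le1-2\alpha$, all errors are at least $\alpha$. By \eqref{eq:trim},
differences of trimmed errors are then differences of errors divided by
$1-\alpha$. We use this without further mention. Set
$\langle f,f'\rangle=E[f(Z)f'(Z)]$.

The first lemma is the usual second moment bound for mixtures, see \cite{IS}.

\begin{lemma}\label{l:mix}
Let $f_0$ and finitely many functions $f_u$ take values in $[-1,1]$, with
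$f_0f_u=0$ for all $u$. Let $U,U'$ be independent uniform indices and
$D=E\exp(n\langle f_U,f_{U'}\rangle)$. The total variation distance between
$P_{f_0}^n$ and the mixture $EP^n_{f_0+f_U}$ is at most $\frac12\sqrt{D-1}$. In
particular, it is less than $1/5$ if $D\le e^{1/8}$.
\end{lemma}

\begin{proof}
The density of $P_{f_0+f_u}$ with respect to $P_{f_0}$ is $1+\bar Yf_u(Z)$. The
density of the mixture therefore has second moment
$E(1+\langle f_U,f_{U'}\rangle)^n\le D$. Apply the Cauchy--Schwarz inequality.
\end{proof}

Next we build a signal that a linear classifier can use, that requires every
variable in $S$, and that is hard to detect. Hiding a signal in a random Gaussian
direction is a familiar device, see \cite{DKS}. A bit hidden in a linear
combination of the variables also appears in \cite{CFHPS}.

\begin{lemma}\label{l:hidden}
For every $S\ne\emptyset$ there are $Z$ and $X=X(Z)$, with $X_i=0$ for $i\notin S$,
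and finitely many functions $h_u(Z)\in\{-1,1\}$, such that:
\begin{enumerate}
\item[(a)] for each $u$, some $g\in\G_S$ has $E[h_u\bar g(X)]\ge1/4$;
\item[(b)] if $T\not\supseteq S$, then $E[h_u\bar g(X)]\le1/8$ for all $u$ and all
$g\in\G_T$;
\item[(c)] $E\exp(\lambda\langle h_U,h_{U'}\rangle)\le e^{1/8}$ for
$0\le\lambda\le|S|/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S=\{1,\dots,s\}$ and $Z=(\sigma,W)$, where $\sigma$ is a fair sign and $W$ is
an independent standard Gaussian vector in $\RR^{s-1}$, with density $\varphi$. For
a small $\delta>0$ put
\[
X_i=W_i\quad(i<s),\qquad X_s=\delta\sigma-\sum_{i<s}W_i .
\]
Both $\sigma$ and $W$ are linear functions of $X$. If $s\le2$, take the single
function $h=\sigma$, for which (a) and (c) are immediate. If $s\ge3$, let
$d=\lfloor(s-1)/2\rfloor\ge s/4$, and for $u\in\{-1,1\}^{2d}$ set
\[
G_1=\frac1{\sqrt d}\sum_{i=1}^du_iW_i,\qquad
G_2=\frac1{\sqrt d}\sum_{i=d+1}^{2d}u_iW_i,\qquad h_u=\sigma\sign(G_1G_2).
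\]

For (a), the variables $A=|G_1+G_2|$ and $B=|G_1-G_2|$ are independent and
identically distributed, and $\sign(G_1G_2)=\sign(A-B)$. Let $t$ be their median
and $\bar g=\sign(G_1+G_2-t\sigma)$. Then $E(\sigma\bar g\mid W)=-I(A<t)$ almost
surely, so
\[
E[h_u\bar g]=P(A<t,\,A<B)-P(B<A<t)=\tfrac38-\tfrac18=\tfrac14 .
\]

For (c), $\langle h_U,h_{U'}\rangle=q(\zeta_1)q(\zeta_2)$, where
$q(z)=\frac2\pi\arcsin z$ and $\zeta_1,\zeta_2$ are independent averages of $d$
fair signs. This product is symmetric, $|q(z)|\le|z|$, and
$Ee^{a\zeta_i}\le e^{a^2/(2d)}$. Hence, with $N$ an independent standard Gaussian
variable,
\[
Ee^{\lambda q(\zeta_1)q(\zeta_2)}\le E\cosh(\lambda\zeta_1\zeta_2)
\le Ee^{\lambda^2\zeta_1^2/(2d)}=Ee^{\lambda N\zeta_1/\sqrt d}
\le Ee^{\lambda^2N^2/(2d^2)}=\Big(1-\frac{\lambda^2}{d^2}\Big)^{-1/2}.
\]
Since $\lambda\le d/4$, this is less than $e^{1/8}$.

For (b), write $h_u=\sigma H_u(W)$, for any $s\geq1$. If $s\notin T$, then
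$\bar g(X)$ is a function of $W$ and the expectation is zero. If $i\notin T$ for
some $i<s$, then $\bar g(X)$ is a function of $W-\delta\sigma e_i$, where $e_i$ is
the $i$th unit vector. A change of variables gives
\[
|E[h_u\bar g(X)]|\le\frac12\int
\big|(H_u\varphi)(w+\delta e_i)-(H_u\varphi)(w-\delta e_i)\big|\,dw .
\]
The right side does not depend on $g$, and it tends to zero with $\delta$ by
continuity of translations in $L^1$. There are finitely many pairs $(u,i)$, so (b)
holds for small $\delta$.
\end{proof}

A large collection of sets need not contain a large product. The next lemma shows
that it does once suitable variables are identified with each other. Its first step
is the random colouring argument of \cite{EK}.

\begin{lemma}\label{l:prod}
Let $\cA$ be a collection of $M\geq1$ sets of size at most $k$, $k\ge1$. There are
$s\le k$, positive integers $b_1,\dots,b_s$, and disjoint sets of variables
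$B_{j,v}$, $1\le j\le s$, $1\le v\le b_j$, with the following properties. For every
$u\in\prod_j\{1,\dots,b_j\}$, some $S_u\in\cA$ consists of exactly one variable
from each of $B_{1,u_1},\dots,B_{s,u_s}$. Moreover,
\[
L:=\sum_j\ln b_j\ge\ln M-Ck\ln\Big(e+\frac{\ln M}k\Big).
\]
\end{lemma}

\begin{proof}
At least $M/(k+1)$ members of $\cA$ have the same size $s$. If $s=0$ there is
nothing to prove. Otherwise colour the variables independently and uniformly with
$s$ colours. A set of size $s$ receives all colours with probability
$s!/s^s\ge e^{-s}$. We thus find disjoint $B_1,\dots,B_s$ and a subcollection,
which we view as $\cA_s\subseteq B_1\times\dots\times B_s$, with
$|\cA_s|\ge Me^{-k}/(k+1)$.

For $j=s,\dots,1$ we construct a partition of $B_j$ and a nonempty set
$\cA_{j-1}\subseteq B_1\times\dots\times B_{j-1}$. For a prefix $y$ of length $j-1$
let $N(y)=\{i:(y,i)\in\cA_j\}$. Since $\sum_{l\ge0}1/((l+1)(l+2))=1$, there is an
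integer $l\ge0$ such that the prefixes with $2^l\le|N(y)|<2^{l+1}$ account for at
least a fraction $1/((l+1)(l+2))$ of $\cA_j$. Put
$b_j=\lfloor2^l/(l+1)\rfloor\ge1$, and assign the elements of $B_j$ independently
and uniformly to cells $B_{j,1},\dots,B_{j,b_j}$. For each of these prefixes,
$N(y)$ misses some cell with probability at most
\[
b_je^{-2^l/b_j}\le2^le^{-l-1}<1/2 .
\]
Fix a partition for which at least half of these prefixes have $N(y)$ meeting every
cell, and let $\cA_{j-1}$ consist of those that do. Then
\[
|\cA_j|\le2^{l+2}(l+1)(l+2)|\cA_{j-1}|\le Cb_j(1+\ln b_j)^3|\cA_{j-1}|,
\]
because $2^l\le2b_j(l+1)$, which also gives $l+2\le C(1+\ln b_j)$.

At the end, $\cA_0$ consists of the empty prefix. Given $u$, we can extend it
successively by elements of $B_{1,u_1},B_{2,u_2},\dots$ while staying in
$\cA_1,\cA_2,\dots$. This gives $S_u$. The sets $S_u$ are distinct, so
$L\le\ln M$. Multiplying the inequalities above and using the concavity of the
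logarithm gives $\ln M\le L+Ck+3k\ln(1+L/k)$, which proves the lemma.
\end{proof}

For the upper bounds we use the standard inequality (see \cite[Chapter 4]{DL})
\begin{equation}\label{eq:VC}
E\sup_{A}|P_n(A)-P(A)|\le C\sqrt{V/n},
\end{equation}
where $P_n$ is the empirical measure and $A$ ranges over a class of sets of VC
dimension $V\ge1$. The second half of the next proof uses a large auxiliary sample,
as in \cite{Devroye}.

\begin{lemma}\label{l:dev}
There is a universal $C_0$ such that, if $\G$ has VC dimension $1\le V<\infty$ and
$R(\G)\le1/2$, then for all $x\ge0$,
\[
P\Big(R(\G)-R_n(\G)>\psi(x/n)+C_0\sqrt{V/n}\Big)\le e^{-x}.
\]
\end{lemma}

\begin{proof}
Put $v=V/n$ and $z=x/n$. We may assume $v\le1$ and $z<\ln2$, since otherwise the
event is empty for $C_0\ge1$.

Suppose first that $z^3\le v$. By \eqref{eq:VC} and McDiarmid's inequality,
$R(\G)-R_n(\G)\le\sqrt{z/2}+C\sqrt v$ with probability at least $1-e^{-x}$. For
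$t=\psi(z)$ we have $z=\kappa(t)\le2t^2+4t^4$. Hence
$\sqrt{z/2}\le t+t^3\le\psi(z)+\sqrt v$, as required.

Suppose now that $z^3>v$. Add $\lceil n/v\rceil$ independent observations to obtain
a pooled sample of size $N\le3n/v$. Set
\[
y=\frac{\ln2+V\ln(3e/v^2)}{n},\qquad t=\psi(z+y),\qquad b=R(\G)-2\sqrt v .
\]
By the concavity of $\psi$ and \eqref{eq:psi},
\[
t\le\psi(z)+y/\sqrt z\le\psi(z)+Cv^{5/6}\ln(e/v)\le\psi(z)+C\sqrt v .
\]
It is thus enough to show that $P(R_n(\G)\le b-t)\le e^{-x}$. We may assume
$t\le b$. Then $t<1/2$, so $\kappa(t)=z+y$.

If some $g\in\G$ has $R_n(g)\le b-t$, fix one. By Chebyshev's inequality, with
conditional probability at least $1/2$ its error on the added observations is at
least $R(\G)-n^{-1/2}$. Its pooled error is then at least
$R(\G)-n^{-1/2}-v\ge b$.

Given the unordered pooled sample, there are at most $(eN/V)^V$ error patterns, by
Sauer's lemma. Chernoff's bound remains valid for sampling without replacement
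\cite[Theorem 4]{Hoeffding}. So a pattern with pooled error at least $b$ has error
at most $b-t$ on the first $n$ observations with probability at most
$e^{-n\kl(b-t,b)}$. Since $b\le1/2$,
\[
\kl(b-t,b)=\int_0^t\frac{t-a}{(b-a)(1-b+a)}\,da\ge\kappa(t).
\]
Therefore $P(R_n(\G)\le b-t)\le2(eN/V)^Ve^{-n(z+y)}\le e^{-x}$.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Proposition~\ref{p:trim}]
The upper bound holds because $t\mapsto(t-\alpha)_+/(1-\alpha)$ is nondecreasing
and $2$-Lipschitz. For the lower bound, fix a pure noise distribution $Q$ and put
$P'=(1-2\alpha)P+2\alpha Q$. A sample from $P'$ can be simulated from a sample from
$P$ of the same size. The error of $g$ under $P'$ is $\alpha+(1-2\alpha)R(g)$, so
its trimmed error is $(1-2\alpha)R(g)/(1-\alpha)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:upper}]
Let $\xi=\max_m(R(\G_m)-R_n(\G_m)-\pen(m))_+$. Lemma~\ref{l:dev} with $x=x_m+z$,
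together with \eqref{eq:psi} and a union bound, gives
$P(\xi>\sqrt{z/(2n)})\le e^{-z}$. Hence $E\xi\le n^{-1/2}$. By the definition of
$\hat m$,
\[
R(\G_{\hat m})\le R_n(\G_{\hat m})+\pen(\hat m)+\xi\le R_n(\G_m)+\pen(m)+\xi .
\]
Comparison with a fixed, nearly optimal $g\in\G_m$ gives
$E(R_n(\G_m)-R(\G_m))_+\le n^{-1/2}$. Thus
$E(R(\G_{\hat m})-R(\G_m))_+\le\pen(m)+2/\sqrt n$. We conclude by \eqref{eq:trim}
and the bound $R(\G_{\hat m})\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:any}]
By Proposition~\ref{p:trim} we may take $\alpha=0$. We use Theorem~\ref{t:dim},
whose proof below does not depend on this one.

\emph{The classes.} For each $j\ge0$ for which $n_j=\min\{n:nr_n^2\ge4^j\}$ exists,
let $k_j=\lceil1/r_{n_j}\rceil$. The $j$th \emph{piece} of the feature space has
$k_j+1$ components: a copy of $\RR^{4^j+1}$, numbered $0$, and $k_j$ isolated
points. On component $0$, let $\cH_+$ and $\cH_-$ be the linear classifiers that
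omit the first and the last variable, respectively. On each isolated point let
$\cH_+=\{1\}$ and $\cH_-=\{0\}$. A classifier has \emph{type} $\tau\in\{+,-\}$ on
this piece if its restrictions to the components belong to
$\cH_{\tau_0},\dots,\cH_{\tau_{k_j}}$ for some signs with product $\tau$. It may
have both types.

The feature space is the disjoint union of the pieces and of one further countably
infinite set. It is Borel isomorphic to $\RR$. Let $\G_\tau$ consist of the
classifiers that have type $\tau$ on every piece. Both classes shatter the further
set.

For component $i$ of piece $j$, let $e_{i,\pm}$ be the infimum over $g\in\cH_\pm$
of the probability that $X$ lies in this component and $Y\ne g(X)$. Put
$t^{(j)}_i=e_{i,-}-e_{i,+}$. Without a constraint on the product, the best signs
are $\tau_i=\sign t_i^{(j)}$. Changing their product costs $\min_i|t_i^{(j)}|$.
Hence
\[
\Delta:=R(\G_-)-R(\G_+)=\sum_jF(t^{(j)}),\qquad
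F(t)=\min_i|t_i|\cdot\prod_i\sign t_i .
\]
We have $|F(t)-F(t')|\le\|t-t'\|_\infty$. This is clear if all signs agree. If they
differ at $i$, then $|F(t)|+|F(t')|\le|t_i|+|t_i'|=|t_i-t_i'|$. Also,
$|F(t^{(j)})|$ is at most the probability of piece $j$ divided by $k_j$.

\emph{Upper bound.} Given $n$, let $J$ be the largest integer with
$4^J\le nr_n^2$. Then $n_J\le n$, and $n_j>n$ for $j>J$. So $k_j\ge1/r_n$ for
$j>J$, and these pieces contribute at most $r_n$ to $|\Delta|$. Let $\hat t^{(j)}$
be the empirical version of $t^{(j)}$. For the isolated points, the entries are
unbiased and their variances sum to at most $1/n$. With \eqref{eq:VC} for component
$0$, this gives $E\|\hat t^{(j)}-t^{(j)}\|_\infty\le C2^j/\sqrt n$. Select
according to the sign of $\hat\Delta=\sum_{j\le J}F(\hat t^{(j)})$. The regret is
at most $E|\hat\Delta-\Delta|\le r_n+C2^J/\sqrt n\le Cr_n$.

\emph{Lower bound.} Apply Theorem~\ref{t:dim}(i) to the two models $\cH_\pm$ on
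component $0$ of piece $J$. Here $\theta=2^J/\sqrt{8n}$ lies between $r_n/6$ and
$r_n/2$. The distributions $P$ in that theorem satisfy
$|R(\cH_-)-R(\cH_+)|\le\theta$. Mix $P$ in equal proportions with the uniform
distribution on the $k_J$ isolated points, all labelled $1$. For $i\ge1$ we get
$t_i^{(J)}=1/(2k_J)\ge r_n/4\ge|t_0^{(J)}|$. So $\Delta=t_0^{(J)}$, which is half
of $R(\cH_-)-R(\cH_+)$ computed under $P$. A sample from the mixture can be
simulated from a sample from $P$. Hence $\rho_{n,0}\ge2^{-13}\theta\ge cr_n$.

\emph{No faster rate.} Take any two classes. If one is at least as good as the
other under every distribution, the minimax regret is zero. Otherwise there are
distributions $P_+$ and $P_-$ that order them strictly, in opposite ways. Let
$Z=(B,X)$, where $B$ is a fair sign and $X$ has the marginal law of $P_B$. Put
$f_\pm=(8n)^{-1/2}I(B=\pm)E_\pm(\bar Y\mid X)$. Under $P_{f_\pm}$, differences of
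errors are those under $P_\pm$ multiplied by $(32n)^{-1/2}$. By Lemma~\ref{l:mix}
with $f_0=0$, the two laws $P_{f_\pm}^n$ are within distance $2/5$ of each other.
Every selector therefore errs with probability at least $3/10$ under one of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:dim}]
Draw $Z$ from the construction of Lemma~\ref{l:hidden} for $S$ or for $S'$, with
probability $1/2$ each, and record in $Z$ which was used. Let $h_u$ be the
functions for $S$ and let $h'$ be one fixed function for $S'$, all extended by
zero. Set
\[
f_u=\theta h_u,\qquad f_0=\beta\theta h',\qquad\beta=1/64 .
\]
Then $f_0f_u=0$ and $|f_0+f_u|\le\theta\le1-2\alpha$.

Under $P_{f_u}$, the error of a classifier depends only on its values on the first
part of the design, where all variables outside $S$ vanish. So
$R(\G_T)\ge R(\G_S)$ for every $T$. Together with \eqref{eq:corr} and
Lemma~\ref{l:hidden}(a),(b), this gives
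$R(\G_T)-R(\G_S)\ge\frac\theta{32}I(T\not\supseteq S)$. Adding $f_0$ changes every
error by at most $\beta\theta/4$. The same argument applies to $f_0$ alone. Thus,
for all $T$,
\begin{align}
R(\G_T)-R(\G_S)&\ge\tfrac\theta{32}I(T\not\supseteq S)-\tfrac{\beta\theta}2
&&\text{under }P_{f_0+f_u},\label{eq:alt}\\
R(\G_T)-R(\G_{S'})&\ge\tfrac{\beta\theta}{32}I(T\not\supseteq S')
&&\text{under }P_{f_0}.\label{eq:null}
\end{align}
Since $n\theta^2/2\le|S|/16$, Lemmas~\ref{l:mix} and~\ref{l:hidden}(c) show that
$P_{f_0}^n$ and $EP_{f_0+f_U}^n$ are within distance $1/5$.

Suppose that $\hat S\supseteq S$ has probability greater than $1/2$ under
$P^n_{f_0}$. On this event $\hat S\not\supseteq S'$, so \eqref{eq:null} gives
$\pi_\alpha(S')\ge\beta\theta/64=2^{-12}\theta$. Otherwise,
$\hat S\not\supseteq S$ has probability at least $3/10$ under the mixture, and
\eqref{eq:alt} gives
\[
\pi_\alpha(S)\ge\frac{3\theta}{320}-\frac\theta{128}\ge2^{-12}\theta .
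\]
This proves (i). For (ii), take $S'=S$ and $\beta=0$. Then $P_{f_0}$ is pure noise,
so the second case applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:many}]
Take the cells $B_{j,v}$ of Lemma~\ref{l:prod}, and set
\[
a_j=\big(\sqrt{\ln b_j}-2\sqrt\ell\big)_+,\qquad A=\sum_ja_j^2 .
\]
By the triangle inequality and that lemma,
$\sqrt A\ge\sqrt L-2\sqrt{k\ell}\ge\sqrt{\ln M}-C'\sqrt{k\ell}$ for a universal
$C'$. Take $C=C'+1$, and note that $\ell\geq\ln 6$. If $A<k$, the first bound in
the theorem is zero and holds trivially. So assume $A\ge k$. We shall prove that
\begin{equation}\label{eq:goal}
(1-\alpha)\max_{S\in\cA}\pi_\alpha(S)\ge(1-3e^{-\ell})\,t,
\qquad\text{where }t=\psi_\alpha(A/n).
\end{equation}

\emph{The distributions.} Let $Z=(J,\xi)$. The block $J$ equals $j$ with
probability $w_j=a_j^2/A$ and, given $J$, the signs $\xi_1,\dots,\xi_{b_J}$ are
independent and fair. Blocks with $w_j=0$ are ignored below. Put $X_i=\xi_v$ for
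$i\in B_{J,v}$, and $X_i=0$ for all other variables. For
$u\in\prod_j\{1,\dots,b_j\}$ let $f_u=2t\,\xi_{u_J}$, so that
$|f_u|\le1-2\alpha$.

Since $\sum_{i\in S_u}X_i=\xi_{u_J}$, we have $R(\G_{S_u})=1/2-t$ under $P_{f_u}$.
Let $D_j=\{v:\hat S\cap B_{j,v}\ne\emptyset\}$. If $u_j\notin D_j$, then for a new
observation in block $j$ the variables in $\hat S$ are independent of $\xi_{u_j}$.
By \eqref{eq:corr},
\[
R(\G_{\hat S})-R(\G_{S_u})\ge t\Big(1-\sum_jw_jI(u_j\in D_j)\Big).
\]
Draw $U$ uniformly, and let $\PP$ be the joint law of $U$, the sample and the
randomization of the selector. Then \eqref{eq:goal} follows from
\begin{equation}\label{eq:list}
\sum_jw_j\,\PP(U_j\in D_j)\le3e^{-\ell}.
\end{equation}
We prove this by the change of measure used for strong converses in channel coding
\cite{Wolfowitz}.

\emph{The likelihood ratio.} Obtain $\QQ_j$ from $\PP$ by replacing the labels of
the observations in block $j$ by fair coins. Under $\QQ_j$, the coordinate $U_j$ is
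uniform and independent of $\hat S$. The density of $\PP$ with respect to $\QQ_j$
is $\Lambda_j=\prod_{i:J_i=j}(1+\bar Y_if_U(Z_i))$. For $0\le\lambda\le1$,
\[
E_\PP\Lambda_j^\lambda=(1+w_jG(\lambda))^n,\qquad
G(\lambda)=\tfrac12(1+2t)^{1+\lambda}+\tfrac12(1-2t)^{1+\lambda}-1 .
\]
Here $G(0)=0$ and $G'(0)=\kappa(t)$. The inequality $y\ln^2y\le(y-1)^2$ and the
concavity of $y^\lambda$ give $G''(\lambda)\le4t^2\le2\kappa(t)$. As
$nw_j\kappa(t)\le a_j^2$, we obtain
$E_\PP\Lambda_j^\lambda\le\exp(a_j^2(\lambda+\lambda^2))$. Put
$\gamma=a_j/(a_j+\sqrt\ell)$. Markov's inequality with $\lambda=1-\gamma$ yields
\begin{equation}\label{eq:LR}
\PP\big(\ln\Lambda_j>(a_j+\sqrt\ell)^2\big)\le e^{-\ell(1+\gamma-\gamma^2)}\le e^{-\ell}.
\end{equation}

\emph{The sizes of the lists.} Call block $j$ \emph{crowded} if
$|D_j|>Kw_je^\ell$. Since $\sum_j|D_j|\le K$, the crowded blocks always have total
weight at most $e^{-\ell}$. Moreover,
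$Kw_j\le(K/k)a_j^2\le\exp(\ell+2a_j\sqrt\ell)$ and $\ln b_j=(a_j+2\sqrt\ell)^2$.
Hence
\[
\QQ_j(U_j\in D_j,\ j\text{ not crowded})\le\frac{Kw_je^\ell}{b_j}
\le\exp\big(-(a_j+\sqrt\ell)^2-\ell\big).
\]
By \eqref{eq:LR}, the same event has $\PP$-probability at most $2e^{-\ell}$. This
proves \eqref{eq:list}, and with it the first bound of the theorem. The second
bound follows from \eqref{eq:psi} and
\[
3e^{-\ell}\,\psi_\alpha\Big(\frac{\ln M}n\Big)
\le\frac{k}{2(k+\ln M)}\sqrt{\frac{\ln M}{2n}}\le\sqrt{\frac kn}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
If one member contains all the others, select it. Suppose there is no such member.
Proposition~\ref{p:upper} with $x_S=\ln M$ gives
\[
(1-\alpha)\rho_{n,\alpha}\le\min\big\{\tfrac12-\alpha,\ \psi((\ln M)/n)+C\sqrt{k/n}\big\}.
\]
This is the upper bound in \eqref{eq:order}. If $\psi((\ln M)/n)\ge1/2-\alpha$, the
ratio in \eqref{eq:exact} is at most $1$. Otherwise
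$\psi_\alpha((\ln M)/n)=\psi((\ln M)/n)\ge\frac12\sqrt{(\ln M)/n}$, and the ratio
is at most $1+C\sqrt{k/\ln M}$.

Apply Theorem~\ref{t:many} with $\cA=\cS$ and $K=k$. Since $\psi_\alpha$ is concave
and vanishes at zero, the ratio is at least
$(1-3e^{-\ell})(1-C\sqrt{k\ell/\ln M})_+^2$. Here
$\ell\le3\ln(e+(\ln M)/k)$ and $3e^{-\ell}\le\sqrt{k/\ln M}$. This proves
\eqref{eq:exact}.

If $(\ln M)/k$ exceeds a large universal constant, \eqref{eq:exact} and
\eqref{eq:psi} give the lower bound in \eqref{eq:order}. Otherwise, choose
$S\in\cS$ with $|S|=k$ and $S'\in\cS$ with $S'\not\subseteq S$. No member of $\cS$
contains $S\cup S'$, because this union has more than $k$ elements.
Theorem~\ref{t:dim}(i) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:kraft}]
For each $s$, order the members of size $s$ by increasing $\pi_\alpha$. If $S$ has
size $s$ and rank $q$, put $x_S=\ln q+2\ln(1+\ln q)+s+1$. As
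$\sum_{q\ge1}q^{-1}(1+\ln q)^{-2}\le2$, we have $\sum_Se^{-x_S}\le1$.
Theorem~\ref{t:many}, applied to the first $q$ sets of size $s$, gives
\[
(1-\alpha)\pi_\alpha(S)\ge\psi_\alpha((\ln q)/n)-C\sqrt{s\ell/n},\qquad
\ell=\ln(6(K+\ln q)/s).
\]
Since $1+\ln q\le se^\ell$, we have $0\le x_S-\ln q\le Cs\ell$. The result follows
from \eqref{eq:psi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:screen}]
Every selector has regret at most $1-2\alpha$.

\emph{The case $k=1$.} Keep the $K$ variables $j$ with the smallest
$R_n(\G_{\{j\}})$, and let
$\xi=\min_{j\in\hat S}(R(\G_{\{j\}})-R_n(\G_{\{j\}}))_+$. If $i\in\hat S$, then
$R(\G_{\hat S})\le R(\G_{\{i\}})$. If $i\notin\hat S$, then
$R(\G_{\hat S})\le R_n(\G_{\{i\}})+\xi$. The event
$\xi>\sqrt{x/(2n)}+C_0\sqrt{2/n}$ requires at least $K$ out of $p$ events to occur,
each of probability at most $e^{-x}$ by Lemma~\ref{l:dev}. By Markov's inequality
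it has probability at most $(p/K)e^{-x}$. Hence $E\xi\le C\sqrt{\ln(p/K)/n}$, and
the upper bound follows as in Proposition~\ref{p:upper}.

For the lower bound let $X$ be uniform on $\{-1,1\}^p$ and $f_u=\theta X_u$, with
$\theta=\min\{1-2\alpha,\sqrt{\ln(p/K)/(2n)}\}$. Then
$R(\G_T)-R(\G_{\{u\}})=\frac\theta2I(u\notin T)$. Let $U$ be uniform. Under pure
noise the event $U\in\hat S$ has probability at most $K/p$, and the likelihood
ratio has second moment $(1+\theta^2)^n$. The Cauchy--Schwarz inequality gives
$\PP(U\in\hat S)\le(e^{n\theta^2}K/p)^{1/2}\le2^{-1/4}$. So the regret is at least
$c\theta$.

\emph{The case $k\ge2$.} The upper bound is Theorem~\ref{t:main} for the collection
of all sets of size $k$. For the lower bound put $s=\lfloor k/2\rfloor$ and
$b=\lfloor p/(2s)\rfloor\ge2$, so that $2sb\ge2p/3$. Take disjoint groups
$B_{j,1},B_{j,2}$, $j\le s$, of $b$ variables each. Let $J$ be uniform on
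$\{1,\dots,s\}$. Let the variables in $B_{J,1}\cup B_{J,2}$ be independent fair
signs, and let the others be zero. A parameter $u$ chooses one variable $u_{j,l}$
in each group, and $S_u$ is the set of these $2s\le k$ variables. Put
\[
f_u=\theta X_{u_{J,1}}X_{u_{J,2}},\qquad
\theta=\min\big\{1-2\alpha,\sqrt{s\ln(1+b/64)/n}\big\}.
\]

A linear classifier of two signs agrees with their product on at most three of the
four points. Conditioning on the other variables, we see that in block $j$ the
correlation of $\bar g$ with $X_{u_{j,1}}X_{u_{j,2}}$ is at most $1/2$ for every
linear $g$. It is zero if $g$ omits either variable. The rule
$I(\sum_{i\in S_u}x_i\ge1)$ attains $1/2$ in every block. Therefore
\begin{equation}\label{eq:xor}
R(\G_T)-R(\G_{S_u})\ge\frac\theta4\Big(1-\frac{|T\cap S_u|}{2s}\Big).
\end{equation}

Draw $U$ uniformly, and define $\PP$ and $\QQ_j$ as in the proof of
Theorem~\ref{t:many}. Condition on all coordinates of $U$ except $U_{j,2}$. The $b$
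possible signals in block $j$ are orthogonal, with squared norm $\theta^2/s$. By
Lemma~\ref{l:mix}, the laws of $(\hat S,U_{j,1})$ under $\PP$ and $\QQ_j$ are
within distance
\[
\tfrac12\big((e^{n\theta^2/s}-1)/b\big)^{1/2}\le1/16 .
\]
The variable $I(U_{j,1}\in\hat S)-|\hat S\cap B_{j,1}|/b$ lies in $[-1,1]$ and is
centred under $\QQ_j$. So its mean under $\PP$ is at most $1/8$. The same holds for
$U_{j,2}$. Averaging over the groups,
\[
\frac{E|\hat S\cap S_U|}{2s}\le\frac K{2sb}+\frac18\le\frac78 .
\]
By \eqref{eq:xor}, the regret against some $S_u$, and hence against any set of size
$k$ containing it, is at least $\theta/32$. Finally,
$s\ln(1+b/64)\ge ck\ln(p/k)$.
\end{proof}

\end{document}
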